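# Bounding the value of patient information in community-based chronic care with monotone disease dynamics

Claude

*Autonomous unpublished manuscript*

We ask how much a provider of *community-based chronic care* gains from knowing its patients' health when it allocates scarce appointments. Patients move among any number of ordered health states. Disease progression and treatment preserve stochastic order, and treatment may be imperfect but does no harm. Patients may differ, and the sets of patients who can be seen in a period are arbitrary, so dispatching vans to schools is part of the decision. Our benchmark is a provider who observes every patient's true state in every period, and we measure health above the worst state. The bounds depend on one number $\kappa\ge1$, the largest factor by which treating a healthier state is more beneficial than treating a sicker one. When $\kappa=1$, a calendar fixed before any patient is seen earns at least $1/e$ of the benchmark over every finite horizon, and a myopic rule based on lifetime benefit earns at least $1/3.15$. For time-invariant diseases that progress to the worst state without spontaneous recovery, the worst-case long-run value of information is exactly a factor $1+\kappa$. The myopic rule meets this bound even if it ignores all diagnoses. In contrast, ranking patients by next-period benefit can earn an arbitrarily small fraction of the optimum, even with identical patients and $\kappa=1$.

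*Key words:* capacity allocation, chronic disease, mobile care, value of information, restless bandits

---

## 1. Introduction

Operations research models of chronic care increasingly tie scheduling decisions to clinical data. The manuscript *Improving access to community-based chronic care through improved capacity allocation*, which we call the *base paper* (see also Deo et al. 2013), develops such a model for a mobile asthma program. Each patient's health follows a hidden Markov chain, and a visit both reveals the state and treats it. The base paper analyzes two special cases, two health states and perfect treatment. For multiple states with imperfect treatment, it proposes a myopic heuristic supported by numerical evidence. It leaves open the joint allocation of capacity across locations and patients.

Two questions remain. Does any simple policy have a guarantee in the general model? And how much health is at stake in making the schedule respond to clinical information? We answer them together, by comparing policies that know little or nothing about current health with a policy that knows all of it.

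We assume throughout that progression and treatment are stochastically monotone and that treatment never worsens health. Quality adjusted life years (QALYs) are measured above the worst health state. The *lifetime benefit* of a visit is the expected number of QALYs it adds if no further visit follows. Let $\kappa\ge1$ be the largest factor by which this benefit in a healthier state exceeds that in a sicker state. Both special cases of the base paper have $\kappa=1$.

The paper has four main results.

1. If $\kappa=1$, a calendar published in advance earns at least $1/e$ of the QALYs available under perfect monitoring. This holds for every horizon, with heterogeneous patients, time-varying data and arbitrary constraints on who can be seen together (Theorem 1).
2. Ranking patients by expected lifetime benefit has a guarantee that depends only on $\kappa$, whatever information the provider holds. For $\kappa=1$ it earns at least $1/3.15$ of the benchmark (Theorem 2). The base paper's heuristic has no such guarantee (Proposition 2).
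3. For time-invariant progressive diseases, the same rule earns at least $1/(1+\kappa)$ of the long-run health gain under perfect monitoring (Theorem 3).
4. In that setting, no calendar can guarantee more than $1/(1+\kappa)$, even against a provider who observes only ordinary diagnoses (Theorem 4).

For such progressive diseases with $\kappa=1$, therefore, all diagnoses, remote monitoring and adaptive dispatch together can at most double the long-run health gain of a well-chosen calendar. Larger returns to information require early treatment to be more beneficial than late treatment.

We describe the information regimes in §2 and related work in §3. The model appears in §4. Calendars are analyzed in §5 and myopic policies in §6. We examine a calibrated instance in §7 and conclude in §8. Proofs are in the Appendix.

## 2. Information in community-based programs

A mobile program can operate under three regimes.

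- Under a *calendar*, it decides at the outset which schools to visit and which patients to see in each period.
- Under *diagnosis-based* scheduling, it uses what was observed at earlier visits. This is the regime of the base paper.
- Under *monitoring*, it also knows the current state of patients it has not seen, as an ideal home sensor would allow.

Each step requires more infrastructure and gives families less notice. A guarantee against monitoring also holds against every intermediate regime, including noisy or delayed reports. In particular, it is an approximation guarantee for the base paper's dynamic program.

## 3. Literature review

Our results relate to three streams of work.

**Chronic care operations literature.** Savelsbergh and Smilowitz (2015) study appointment scheduling for the same kind of program when severity and time since the last visit determine progression. The closest work to ours is Baek et al. (2023). They prioritize patients by one step of policy iteration, decomposed by patient. For two observed states, they prove a guarantee approaching $1/2$ of the optimal improvement over no intervention, building on an argument of Gong et al. (2022) for reusable resources. Our index is their construction, started from the no-visit policy and averaged over the provider's beliefs. What is new is the analysis for any number of hidden states against a better-informed benchmark. Their guarantee on net improvement cannot hold in that comparison over short horizons (§5).

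**Restless bandit literature.** Our upper bounds are relaxations in the spirit of Whittle (1988). Guha et al. (2010) give a 2-approximation for *monotone bandits*, in which transition probabilities factor into a state term and a function of elapsed time. Multistate progression does not generally factor in this way. Kleinberg and Immorlica (2018) give an approximation scheme when rewards are concave in the time since the last visit, which corresponds to perfect treatment. Zhang et al. (2025) prove asymptotic optimality for heterogeneous observed arms, under a mixing assumption and with budgets proportional to the population. Index policies for arms observed only when treated are studied by Mate et al. (2020) for two states and Meshram et al. (2026) for three. Niño-Mora and Pellitero García (2026) report poor myopic performance with two patient types. We know of no earlier constant-factor guarantee against a fully informed provider for multiple hidden states and imperfect treatment.

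**Adaptivity gap literature.** Constant gaps between adaptive and nonadaptive policies are known for stochastic submodular problems whose items have static states (Asadpour and Nazerzadeh 2016, Bradac et al. 2019). Cohen et al. (2013) show that memoryless probing schedules detect failures within a factor two of the best schedule. From this stream we borrow the idea of sampling decisions with the frequencies of a better policy. Splitting a reward at a threshold, as in our proof of Theorem 3, is standard in prophet inequalities (Samuel-Cahn 1984). In our setting, states keep changing and are altered by the decisions. We handle this by comparing distribution functions through an entropy potential, using the representation of monotone matrices in Keilson and Kester (1977).

## 4. Model

There are $I$ patients and periods $t=1,\dots,T$. Events in a period occur in this order:

- Each patient earns the reward of the current health state.
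- If $t<T$, the provider chooses a set $S_t$ of patients.
- Patients in $S_t$ are treated.
- The disease progresses for all patients.

### 4.1. Individual patient model

The state $X_{it}$ of Patient $i$ at the start of Period $t$ lies in $\{0,\dots,K\}$, where $0$ is best. Its initial distribution is given. Conditional on everything that has happened, treatment moves the state according to a matrix $\mathcal Q_{it}$ and progression moves it according to $\mathcal P_{it}$.

A stochastic matrix $M$ is *monotone* if $\sum_{j\le l}M(k,j)$ is nonincreasing in $k$ for each $l$. Equivalently, $Mv$ is nonincreasing whenever $v$ is.

**ASSUMPTION 1.** *Every $\mathcal P_{it}$ and $\mathcal Q_{it}$ is monotone, and every $\mathcal Q_{it}$ is lower triangular.*

This is slightly stronger than the ordering condition of the base paper, which orders the rows of $\mathcal{QP}$ rather than those of $\mathcal Q$. Spontaneous recovery is allowed until §6.2.

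### 4.2. Information vector

The provider may observe any signals about current and past states, and may randomize. The *information vector* $\pi_{it}$ is the distribution of $X_{it}$ given what the provider knows when choosing $S_t$. A *calendar* is a deterministic sequence $S_1,S_2,\dots$.

### 4.3. Reward

The reward $b_{it}(k)$ is nonincreasing in $k$, with $b_{it}(K)=0$. Any discount factor is absorbed into $b_{it}$. We write $J$ for a policy's expected total reward, $J^0$ for the value of making no visits, and $J^*$ for the optimal value under monitoring.

Define the column vectors
$$V_{iT}=0,\qquad V_{it}=\mathcal P_{it}(b_{i,t+1}+V_{i,t+1}),\qquad r_{it}=\mathcal Q_{it}V_{it}-V_{it}.$$
Here $V_{it}(k)$ is the future reward of a patient left untreated from state $k$, and $r_{it}(k)$ is the *lifetime benefit* of one visit. The *early-treatment advantage* $\kappa$ is the least number $\kappa\ge1$ such that
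$$r_{it}(j)\le\kappa\, r_{it}(k)\qquad\text{for all } i,\ t\text{ and } j\le k. \tag{1}$$
We set $\kappa=\infty$ if there is none.

**PROPOSITION 1.** *Under Assumption 1, $r_{it}\ge0$, and every policy satisfies*
$$J=J^0+\sum_{t<T}\mathbb E\sum_{i\in S_t}r_{it}(X_{it}). \tag{2}$$
*Moreover:*

*(i) $\kappa=1$ if there are two health states.*

*(ii) $\kappa=1$ if treatment replaces state $k$ by $\min\{k,Y\}$, where the distribution of $Y$ does not depend on $k$.*

*(iii) $\kappa\le1/q_0$ if $\mathcal Q_{it}(k,0)\ge q_0>0$ for all $i,t,k$.*

Part (ii) includes perfect treatment, and treatment that either succeeds fully or has no effect, with a success probability common to all states. No-shows that are independent of health replace $\mathcal Q$ by a mixture of $\mathcal Q$ and the identity matrix $\mathrm{Id}$. This preserves Assumption 1 and inequality (1).

### 4.4. Capacity allocation

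The set $S_t$ must belong to an arbitrary nonempty family $\mathcal N_t$. In the base paper, $\mathcal N_t$ consists of the sets of at most $C$ patients. With several vans, it may consist of the sets obtained by sending each van to one school and seeing at most $C$ patients there. We write $\operatorname{conv}\mathcal N_t$ for the convex hull of the indicator vectors of these sets.

## 5. Analysis of fixed calendars

Let $f_{it}(k)$ be the probability that Patient $i$ is in state $k$ in Period $t$. Let $a_{it}(k)$ be the probability that the patient is in that state and is seen. Under any policy, these row vectors are feasible for the following linear program, in which $f_{i1}$ is given:
$$
\begin{aligned}
\bar J=\max\ &\sum_{i,t}f_{it}b_{it}\\
\text{s.t. }\ &f_{i,t+1}=\big(f_{it}+a_{it}(\mathcal Q_{it}-\mathrm{Id})\big)\mathcal P_{it},\qquad 0\le a_{it}\le f_{it},\\
&\mu_{it}=\sum_ka_{it}(k),\qquad(\mu_{it})_{i}\in\operatorname{conv}\mathcal N_t\qquad(t<T).
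\end{aligned}\tag{3}
$$
Hence $J^*\le\bar J$.

Take an optimal solution and discard everything except the visit probabilities $\mu_{it}$. The *lottery* draws each $S_t$ from $\mathcal N_t$ with these marginal probabilities, independently across periods and independently of health.

**THEOREM 1.** *Suppose Assumption 1 holds, $\kappa=1$ and $J^*>0$. Let $\gamma=1-J^0/J^*$. Then the lottery satisfies*
$$J\ \ge\ e^{-\gamma}J^*\ \ge\ J^*/e .$$
*So does some calendar, which can be computed in polynomial time whenever linear functions can be maximized over each $\mathcal N_t$ in polynomial time.*

The bound does not deteriorate with the number of states, the horizon, the speed of the disease or the tightness of capacity. The proof works one patient at a time, so the lottery gives *each* patient at least $1/e$ of that patient's expected reward in (3).

The base paper reports health gains net of $J^0$. For $\gamma>0$, Theorem 1 gives
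$$\frac{J-J^0}{J^*-J^0}\ \ge\ \frac{e^{-\gamma}-1+\gamma}{\gamma}=\gamma\int_0^1(1-s)e^{-\gamma s}\,ds\ \ge\ \frac{\gamma}{e}.$$
The order $\gamma$ cannot be improved. Take two states, perfect treatment, $\mathcal P=\mathrm{Id}$, $C=1$ and $T=2$, with a unit reward for being healthy in Period 2 only. Let each patient start sick independently with probability $1/I$. A calendar adds at most $1/I$, monitoring adds at least $1-1/e$, and $\gamma$ is of order $1/I$.

## 6. Myopic policy

The heuristic of the base paper ranks patients by next-period benefit, $\pi_{it}(\mathcal Q-\mathrm{Id})\mathcal Pb$. This index ignores how long a benefit lasts.

**PROPOSITION 2.** *For every $I\ge9$, there is a time-invariant instance with $I$ identical three-state patients and $C=1$ that satisfies Assumption 1 and has the following properties. Its infinite-horizon lifetime benefit satisfies (1) with $\kappa=1$. The next-period heuristic sees only one patient, and its long-run average reward is at most $16/I$ times that of round robin.*

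We therefore replace next-period benefit by lifetime benefit.

> **Lifetime myopic policy in Period $t$**
>
> Step 0: Update each $\pi_{it}$ using whatever information is available.
>
> Step 1: Compute each patient's index $\pi_{it}r_{it}$.
>
> Step 2: Choose $S_t\in\mathcal N_t$ with the largest total index, breaking ties by a fixed rule.

With several vans, Step 2 scores each school by the sum of its $C$ largest indices and sends the vans to the highest-scoring schools. If no observations are used in Step 0, the policy is a calendar.

### 6.1. Finite horizon

**THEOREM 2.** *Suppose Assumption 1 holds, $\kappa<\infty$ and $J^*>0$. Under any information regime, the value $J$ of the lifetime myopic policy is positive, and $\rho=J^*/J$ satisfies*
$$\rho-1-\ln\rho\ \le\ \kappa\,(1-J^0/J)\ \le\ \kappa .$$
*In particular, $J^*\le3.15\,J$ when $\kappa=1$.*

Compared with Theorem 1, this policy has a weaker constant at $\kappa=1$. In exchange, it needs no linear program and covers every finite $\kappa$.

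### 6.2. Progressive diseases in the long run

Call an instance *progressive* if its data do not depend on $t$ and each $\mathcal P_i$ is upper triangular with $\mathcal P_i(k,k)<1$ for $k<K$. Untreated patients then never recover and eventually reach the worst state. Long-run average reward is therefore exactly the health gain over making no visits.

For progressive instances, we define the index and $\kappa$ from the infinite-horizon vectors
$$V_i=\sum_{m\ge1}\mathcal P_i^mb_i,\qquad r_i=\mathcal Q_iV_i-V_i .$$
With a subscript for the horizon, let $g=\liminf_TJ_T/T$ be a policy's gain and let $g^*=\limsup_TJ_T^*/T$. Define
$$H=\max_{\mu\in\operatorname{conv}\mathcal N}\ \sum_{i=1}^I\ \min_k\big\{b_i(k)+\kappa\mu_ir_i(k)\big\}.$$

**THEOREM 3.** *Consider a progressive instance that satisfies Assumption 1 and has $\kappa<\infty$. Under any information regime, including no observations at all, the lifetime myopic policy satisfies*
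$$g^*\ \le\ H\ \le\ (1+\kappa)\,g .$$

The first inequality says that in *every* state, a patient is either already well off or worth treating, relative to what monitoring could achieve. An uninformed provider thus collects either health or treatment benefit. In the long run, these are two ways of counting the same QALYs, which gives the second inequality. The quantity $H$ also estimates the optimal gain within a factor $1+\kappa$ without dynamic programming.

The next theorem shows that the factor is exact for calendars.

**THEOREM 4.** *For every $\kappa\ge1$ and $\rho<1+\kappa$, there is a progressive instance that satisfies Assumption 1, has early-treatment advantage $\kappa$, and consists of identical three-state patients with $C=1$, in which a diagnosis-based policy gains more than $\rho$ times as much as every calendar.*

Thus diagnoses alone can be worth the whole factor $1+\kappa$, and adding perfect monitoring does not raise the worst case. Taking $\kappa=1$ and a long horizon in the same construction shows that the constant $e$ in Theorem 1 cannot be replaced by anything below 2.

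## 7. A calibrated instance

The estimated matrices in the base paper do not satisfy Assumption 1 exactly. For moderate persistent asthma, for example, the probability of moving to the worst state is $0.10$ from state 1 and $0.06$ from state 2. Theorems 1 and 2 therefore do not apply to these estimates as stated.

The proof of Theorem 3, however, uses Assumption 1 and (1) only through a condition that can be checked directly. For each state $k$, let
$$b^k=(b-b(k))^+,\qquad V^k=\sum_{m\ge1}\mathcal P^mb^k,\qquad r^k=\mathcal QV^k-V^k.$$
The condition is
$$\max_jr^k(j)\le\kappa\,r(k)\qquad\text{for every }k. \tag{4}$$
Table 1 evaluates it for the moderate persistent matrices and the linear quality of life scores in Tables 1–3 of the base paper.

**Table 1. Condition (4) for moderate persistent asthma.**

| State $k$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $b(k)$ | 0.22 | 0.14 | 0.07 | 0 |
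| $r(k)$ | 0 | 1.253 | 0.966 | 1.766 |
| $\max_j r^k(j)$ | 0 | 0.500 | 0.880 | 1.766 |

Equality in the last column is exact, because $r^3=r$. Condition (4) holds with $1$ in place of $\kappa$. For any cohort of these patients and any time-invariant capacity constraints, a calendar therefore obtains at least half of the long-run gain under perfect monitoring.

## 8. Conclusion and future work

Under monotone dynamics and harmless treatment, we have bounded the value of patient information by a function of the early-treatment advantage alone. The bounds cover multiple health states, imperfect treatment, heterogeneous patients and the joint choice of locations and patients. For progressive diseases, the worst-case long-run value is exactly a factor $1+\kappa$.

Two practical points follow. A myopic index should count the whole duration of a treatment benefit. A program that considers investing in monitoring can bound the return in advance from $\mathcal P$, $\mathcal Q$ and $b$. These are worst-case bounds, and the return in a given program may be much smaller.

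We have not determined the best finite-horizon constant for calendars when $\kappa=1$; it lies between $2$ and $e$. We also leave open the exact value of monitoring over diagnosis-based scheduling, and the case of partially ordered health states, which arises with comorbidities.

## References

Anonymous. Improving access to community-based chronic care through improved capacity allocation. Manuscript.

A. Asadpour and H. Nazerzadeh. Maximizing stochastic monotone submodular functions. *Management Science*, 62(8), 2016.

J. Baek, J. Boutilier, V. Farias, J. Jónasson, and E. Yoeli. Policy optimization for personalized interventions in behavioral health. arXiv:2303.12206, 2023.

D. Bradac, S. Singla, and G. Zuzic. (Near) optimal adaptivity gaps for stochastic multi-value probing. In *APPROX/RANDOM*, 2019.

E. Cohen, A. Hassidim, H. Kaplan, Y. Mansour, D. Raz, and Y. Tzur. Probe scheduling for efficient detection of silent failures. arXiv:1302.0792, 2013.

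S. Deo, S. Iravani, T. Jiang, K. Smilowitz, and S. Samuelson. Improving health outcomes through better capacity allocation in a community-based chronic care model. *Operations Research*, 61(6), 2013.

X.-Y. Gong, V. Goyal, G. Iyengar, D. Simchi-Levi, R. Udwani, and S. Wang. Online assortment optimization with reusable resources. *Management Science*, 68(7), 2022.

M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

S. Guha, K. Munagala, and P. Shi. Approximation algorithms for restless bandit problems. *Journal of the ACM*, 58(1), 2010.

J. Keilson and A. Kester. Monotone matrices and monotone Markov processes. *Stochastic Processes and their Applications*, 5(3), 1977.

R. Kleinberg and N. Immorlica. Recharging bandits. In *FOCS*, 2018.

A. Mate, J. Killian, H. Xu, A. Perrault, and M. Tambe. Collapsing bandits and their application to public health interventions. In *NeurIPS*, 2020.

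R. Meshram, A. Krishna, and K. Kaza. Whittle index policy for three state collapsing bandits. arXiv:2610.36733, 2026.

J. Niño-Mora and Á. Pellitero García. A belief-state restless bandit model for treatment adherence: Whittle indexability via partial conservation laws. arXiv:2601.06976, 2026.

E. Samuel-Cahn. Comparison of threshold stop rules and maximum for independent nonnegative random variables. *Annals of Probability*, 12(4), 1984.

M. Savelsbergh and K. Smilowitz. Stratified patient appointment scheduling for community-based chronic disease management programs. arXiv:1505.07722, 2015.

P. Whittle. Restless bandits: Activity allocation in a changing world. *Journal of Applied Probability*, 25:287–298, 1988.

X. Zhang, Y. Hong, and W. Wang. Projection-based Lyapunov method for fully heterogeneous weakly-coupled MDPs. arXiv:2502.06072, 2025.

## Appendix

### A. Proofs of theoretical results in Section 4

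We drop the indices $i$ and $t$ when they are fixed. Let $\mathbf 1_l$ be the indicator vector of $\{0,\dots,l\}$. For a vector $v$, let $\Delta v(l)=v(l)-v(l+1)$, with $v(K+1)=0$. Then
$$v=\sum_{l=0}^K\Delta v(l)\mathbf 1_l.$$
The mean of $v$ under a distribution function $F$ is $\sum_l\Delta v(l)F(l)$. Also, $\Delta v\ge0$ exactly when $v$ is nonnegative and nonincreasing. Monotonicity of $\mathcal P$ and backward induction give $\Delta V\ge0$.

Let $q(k,l)$ be the probability that treatment in state $k$ carries the patient across level $l$:
$$q(k,l)=\sum_{j\le l}\mathcal Q(k,j)\ \text{ if } l<k,\qquad q(k,l)=0\ \text{ if } l\ge k.$$
Since $\mathcal Q$ is lower triangular, $q(k,l)=(\mathcal Q\mathbf 1_l-\mathbf 1_l)(k)$. Hence
$$r(k)=\sum_lq(k,l)\,\Delta V(l). \tag{5}$$

**Proof for Proposition 1.** Equation (5) gives $r\ge0$. Conditional on the whole history through the choice of $S_t$, the mean of $(b_{t+1}+V_{t+1})(X_{t+1})$ is
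$$V_t(X_t)+\mathbb 1\{i\in S_t\}\,r_t(X_t). \tag{6}$$
Take expectations and sum over $t<T$ and over patients. The terms in $V$ telescope, which gives (2) with $J^0=\sum_i\mathbb E(b_{i1}+V_{i1})(X_{i1})$.

For (i), $r(0)=0\le r(1)$. For (ii), $q(k,l)=\mathbb 1\{l<k\}\Pr(Y\le l)$ is nondecreasing in $k$. For (iii), equation (5) gives
$$q_0\big(V(0)-V(k)\big)\le r(k)\le V(0)-V(k),$$
and $V(0)-V(k)$ is nondecreasing in $k$. ∎

We need two auxiliary results. The first compares a targeted visit in state $j$ with an untargeted visit that happens to find state $k$.

**LEMMA 1.** *Under Assumption 1 and (1), the following hold for all states $j$ and $k$.*

*(a) $\sum_{l<k}q(j,l)\Delta V(l)\le\kappa\,r(k)$.*

*(b) If $\kappa=1$ and $0\le m_0\le\dots\le m_K$, then*
$$\sum_{l<k}m_l\,q(j,l)\Delta V(l)\le\sum_{l}m_l\,q(k,l)\Delta V(l).$$

*Proof.* If $j\ge k$, monotonicity of $\mathcal Q$ gives $q(j,l)\le q(k,l)$ for all $l<k$. Both claims follow.

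Now let $j<k$. The left side of (a) equals $r(j)$, so (a) follows from (1). For (b), let $d_l=(q(k,l)-q(j,l))\Delta V(l)$. Monotonicity of $\mathcal Q$ gives $d_l\le0$ for $l<j$. For $l\ge j$ we have $q(j,l)=0$, so $d_l\ge0$. Therefore
$$\sum_lm_ld_l\ \ge\ m_j\sum_ld_l=m_j\big(r(k)-r(j)\big)\ \ge\ 0.\qquad∎$$

The second result shows that natural progression cannot increase a suitable measure of the difference between two policies.

Fix a patient, an optimal solution of (3) and a policy. Let $F_t$ and $F_t^+$ be the distribution functions of $f_t$ and $f_t+a_t(\mathcal Q_t-\mathrm{Id})$. Let $G_t$ and $G_t^+$ be the unconditional distribution functions of the patient's state under the policy, before and after treatment in Period $t$. Then $F_1=G_1$ and
$$F_t^+(l)-F_t(l)=\sum_ja_t(j)\,q_t(j,l). \tag{7}$$
We write $\bar J_i$, $J_i$ and $J_i^0$ for the patient's contributions to $\bar J$, $J$ and $J^0$.

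**LEMMA 2.** *Let $\psi:\mathbb R_+^2\to\mathbb R$ be convex and positively homogeneous, and define*
$$D_t=\sum_l\Delta V_t(l)\Big[\psi\big(F_t^+(l),G_t^+(l)\big)-\psi\big(F_t(l),G_t(l)\big)\Big].$$
*Under Assumption 1,*
$$\sum_{t=1}^T\sum_l\Delta b_t(l)\,\psi\big(F_t(l),G_t(l)\big)\ \le\ \psi(1,1)J_i^0+\sum_{t<T}D_t .$$

*Proof.* Fix $t<T$ and let $A(k,l)=\Delta(\mathcal P_t\mathbf 1_l)(k)$. Monotonicity of $\mathcal P_t$ gives $A\ge0$. By linearity,
$$F_{t+1}(l)=\sum_kA(k,l)F_t^+(k),\qquad\Delta V_t(k)=\sum_lA(k,l)\,\Delta(b_{t+1}+V_{t+1})(l).$$
The first identity also holds for $G$. A convex, positively homogeneous function is subadditive, so
$$\psi\big(F_{t+1}(l),G_{t+1}(l)\big)\le\sum_kA(k,l)\,\psi\big(F_t^+(k),G_t^+(k)\big).$$
Define
$$B_t=\sum_l\Delta b_t(l)\psi\big(F_t(l),G_t(l)\big),\qquad \Phi_t=B_t+\sum_l\Delta V_t(l)\psi\big(F_t(l),G_t(l)\big).$$
Multiply the last inequality by $\Delta(b_{t+1}+V_{t+1})(l)\ge0$ and sum over $l$. This yields
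$$\Phi_{t+1}\le\sum_k\Delta V_t(k)\,\psi\big(F_t^+(k),G_t^+(k)\big)=\Phi_t-B_t+D_t.$$
We have $\Phi_T=B_T$, and $F_1=G_1$ gives $\Phi_1=\psi(1,1)J_i^0$. Summing over $t<T$ proves the lemma. ∎

For $u\in(0,1]$, let $x_t(u)=\min\{k:G_t(k)\ge u\}$ be the quantile function. If $u$ is uniformly distributed, then $x_t(u)$ has distribution function $G_t$. Moreover,
$$l<x_t(u)\iff G_t(l)<u. \tag{8}$$

### B. Proofs of theoretical results in Section 5

**Proof for Theorem 1.** Fix $\theta\in[0,1]$. We apply Lemma 2 to the lottery with
$$\psi(y,z)=\max_{0\le w\le\theta}\,(wy-e^wz).$$
This function is convex and positively homogeneous. It satisfies $\psi(1,1)=-1$ and $\psi(y,z)\ge\theta y-e^\theta z$.

Let $c(s)=\min\{e^\theta,\max\{1,s\}\}$, with the convention $c(y/0)=e^\theta$. Then $w=\ln c(y/z)$ is a maximizer. The map $z\mapsto\psi(y,z)$ is Lipschitz, with derivative $-c(y/z)$ for $z>0$.

We show that $D_t\le0$ for every patient and period. We first move $F$ to $F^+$ and then move $G$ to $G^+$.

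*Step 1: the informed visits.* Let $w_l=\ln c(F^+(l)/G(l))$. This value is optimal at $(F^+(l),G(l))$ and feasible at $(F(l),G(l))$. By (7),
$$\psi\big(F^+(l),G(l)\big)-\psi\big(F(l),G(l)\big)\le w_l\sum_ja(j)q(j,l). \tag{9}$$

*Step 2: the lottery visit.* This visit occurs with probability $\mu$, independently of the state. We apply it to one quantile at a time, starting with the healthiest. Define
$$G^u(l)=G(l)+\mu\int_0^uq(x(v),l)\,dv,\qquad0\le u\le1.$$
Then $G^0=G$ and $G^1=G^+$. By (8), the integrand vanishes for $v\le G(l)$. It is always at most one, so $G^u(l)\le u$ whenever $u>G(l)$. Since $c$ is nondecreasing,
$$
\begin{aligned}
\psi\big(F^+(l),G^+(l)\big)-\psi\big(F^+(l),G(l)\big)
&=-\mu\int_0^1c\!\left(\frac{F^+(l)}{G^u(l)}\right)q(x(u),l)\,du\\
&\le-\mu\int_0^1c\!\left(\frac{F^+(l)}{u}\right)q(x(u),l)\,du .
\end{aligned}\tag{10}
$$

*Step 3: a scalar inequality.* We claim that
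$$\int_{G(l)}^1c\big(F^+(l)/u\big)\,du\ \ge\ w_l. \tag{11}$$
This is immediate if $w_l=0$. Otherwise put $y=F^+(l)$, so that $G(l)\le ye^{-w_l}$. The integrand equals $y/u$ on $(ye^{-w_l},y)$ and equals $1$ on $(y,1)$. The integral is therefore at least $yw_l+1-y$. This is at least $w_l$, because $w_l\le1$.

*Step 4: comparing the two visits.* For fixed $u$, the weights $m_l=c(F^+(l)/u)$ are nondecreasing in $l$. Apply Lemma 1(b) with $k=x(u)$, integrate over $u$, and use (8) and (11). For every state $j$,
$$
\begin{aligned}
\int_0^1\sum_lc\!\left(\frac{F^+(l)}{u}\right)q(x(u),l)\Delta V(l)\,du
&\ge\sum_lq(j,l)\Delta V(l)\int_{G(l)}^1c\!\left(\frac{F^+(l)}{u}\right)du\\
&\ge\sum_lw_l\,q(j,l)\Delta V(l).
\end{aligned}
$$
Multiply by $a(j)$ and sum over $j$, recalling that $\sum_ja(j)=\mu$. After weighting by $\Delta V(l)$ and summing over $l$, the decrease in (10) is thus at least the increase in (9). Hence $D_t\le0$.

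*Step 5: the guarantee.* Lemma 2 gives $\theta\bar J_i-e^\theta J_i\le-J_i^0$ for each patient. Summing and using $J^*\le\bar J$,
$$e^\theta J\ \ge\ \theta J^*+J^0 .$$
By (2), $\gamma\in[0,1]$. At $\theta=\gamma$ the right side equals $J^*$, which proves the bound for the lottery.

*Step 6: computing a calendar.* A polynomial-time algorithm for linear optimization over a rational polytope yields one for separation, and conversely (Grötschel et al. 1988). Hence (3) can be solved in polynomial time.

Now fix the sets in the order $t=1,2,\dots$. Suppose $S_1,\dots,S_{t-1}$ are fixed and the sets after Period $t$ are drawn by the lottery. Patient $i$'s expected reward depends on $S_t$ only through whether $i\in S_t$. Both values can be computed by matrix products, using $\mathrm{Id}+\mu_{is}(\mathcal Q_{is}-\mathrm{Id})$ as the treatment matrix in each period $s>t$. Total expected reward is therefore an explicit affine function of the indicator vector of $S_t$. Its maximum over $\mathcal N_t$ is at least its mean under the lottery. Choosing a maximizer in each period produces the required calendar. ∎

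### C. Proofs of theoretical results in Section 6

**Proof for Proposition 2.** Let $\epsilon=1/I$ and
$$\mathcal P=\begin{bmatrix}1/2&1/2&0\\0&1-\epsilon&\epsilon\\0&0&1\end{bmatrix},\qquad
\mathcal Q=\begin{bmatrix}1&0&0\\1&0&0\\0&1&0\end{bmatrix},\qquad
b=\begin{bmatrix}7\\1\\0\end{bmatrix}.$$
All patients start in state 2. The instance is progressive and satisfies Assumption 1. We have $V=(I+7,\,I-1,\,0)$ and $r=(0,\,8,\,I-1)$, so $\kappa=1$ for $I\ge9$.

The next-period benefits of the three states are $(0,\,3+\epsilon,\,1-\epsilon)$. A patient who has never been seen has index $1-\epsilon$. A patient seen in the previous period has information vector $(1/2,1/2,0)$ or $(0,1-\epsilon,\epsilon)$, and in either case has index above $1$. The heuristic therefore sees its first patient forever. Its expected reward is at most $4$ per period.

Under round robin, every patient is in state 0 or 1 just after a visit. The patient avoids state 2 until the next visit with probability at least $(1-1/I)^I\ge1/4$. The gain is therefore at least $I/4$. ∎

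The next two proofs use one property of the lifetime myopic policy. For every fixed $\mu\in\operatorname{conv}\mathcal N_t$,
$$\mathbb E\sum_{i\in S_t}r_{it}(X_{it})=\mathbb E\max_{S\in\mathcal N_t}\sum_{i\in S}\pi_{it}r_{it}\ \ge\ \sum_i\mu_i\,\mathbb E\,r_{it}(X_{it}). \tag{12}$$
This follows by conditioning on the provider's information, and it holds in every regime.

**Proof for Theorem 2.** Fix $u\in(0,1]$. Apply Lemma 2 to the lifetime myopic policy with $\psi(y,z)=(y-z/u)^+$, for which $\psi(1,1)=0$.

Treatment does no harm, so $G^+\ge G$. If $G(l)\ge u$, then $\psi$ is zero at level $l$ both before and after treatment. At any other level, it increases by at most $F^+(l)-F(l)$. By (7), (8) and Lemma 1(a),
$$D_t\le\sum_ja(j)\sum_{l<x(u)}q(j,l)\Delta V(l)\le\kappa\,\mu\,r(x(u)).$$
Since $\psi(y,z)\ge y-z/u$, summing Lemma 2 over patients gives
$$J^*-J/u\ \le\ \bar J-J/u\ \le\ \kappa\sum_{t<T}\sum_i\mu_{it}\,r_{it}(x_{it}(u)).$$
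The right side is nonnegative. By (12) and (2), its integral over $u\in(0,1]$ is at most $\kappa(J-J^0)$. Integrating over $[\theta,1]$ therefore yields
$$(1-\theta)J^*-J\ln(1/\theta)\le\kappa(J-J^0)\qquad\text{for all }\theta\in(0,1].$$
Because $J^*>0$, this rules out $J=0$. Set $\theta=J/J^*$ and divide by $J$ to obtain the stated inequality. Finally, $\rho-1-\ln\rho$ is increasing for $\rho\ge1$ and exceeds $1$ at $\rho=3.15$. ∎

**Proof for Theorem 3.** All series defining $V$ and $V^k$ converge, since the states below $K$ are transient and the rewards vanish at $K$. Below, $O(1)$ denotes terms bounded in $T$.

*Step 1: condition (4) holds.* The vectors $b^k$ and $b-b^k=\min\{b,b(k)\}$ are both nonnegative and nonincreasing. Monotonicity of $\mathcal P$ gives $0\le\Delta V^k\le\Delta V$.

The vector $b^k$ vanishes on states $k,\dots,K$. Since $\mathcal P$ is upper triangular, so does $V^k$, and hence $\Delta V^k(l)=0$ for $l\ge k$. Lemma 1(a), whose proof applies unchanged to the infinite-horizon $V$, now gives
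$$r^k(j)=\sum_{l<k}q(j,l)\Delta V^k(l)\le\sum_{l<k}q(j,l)\Delta V(l)\le\kappa\,r(k).$$
The rest of the proof uses Assumption 1 and (1) only through this inequality.

*Step 2: $g^*\le H$.* Since $V=\mathcal P(b+V)$, the telescoping argument based on (6) shows that under any policy
$$\mathbb E\sum_{t\le T}b_i(X_{it})=\mathbb E\sum_{t<T}\mathbb 1\{i\in S_t\}\,r_i(X_{it})+O(1). \tag{13}$$
The error is uniform over policies. The same identity holds for $b_i^k$ and $r_i^k$.

Consider an optimal monitored policy for horizon $T$. Let $\mu_i$ be the expected fraction of Periods $1,\dots,T-1$ in which Patient $i$ is seen. Then $\mu\in\operatorname{conv}\mathcal N$. For each $k$, we have $b_i\le b_i(k)+b_i^k$. Applying (13) to $b_i^k$ and then using (4),
$$\mathbb E\sum_{t\le T}b_i(X_{it})\le T\big(b_i(k)+\kappa\mu_ir_i(k)\big)+O(1).$$
Minimize over $k$ and sum over $i$ to obtain $J_T^*\le TH+O(1)$.

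*Step 3: $H\le(1+\kappa)g$.* Let $\mu$ attain $H$, and let $X_{it}$ follow the lifetime myopic policy. Bound each minimum in $H$ by its value at $k=X_{it}$, take expectations, and use (12):
$$H\le\sum_i\mathbb E\big[b_i(X_{it})+\kappa\mu_ir_i(X_{it})\big]\le\mathbb E\sum_ib_i(X_{it})+\kappa\,\mathbb E\sum_{i\in S_t}r_i(X_{it}).$$
Sum over $t<T$ and apply (13). This gives $(T-1)H\le(1+\kappa)J_T+O(1)$. ∎

**Proof for Theorem 4.** Fix $\epsilon\in(0,1)$ and $I$. Put $p=(1-\epsilon)\kappa/I$ and $\sigma=I^{-1/2}$. For small $\delta>0$, let
$$\mathcal P=\begin{bmatrix}1-\delta p&\delta p&0\\0&1-\delta\sigma&\delta\sigma\\0&0&1\end{bmatrix},\qquad
\mathcal Q=\begin{bmatrix}1&0&0\\\delta\kappa&1-\delta\kappa&0\\\delta&0&1-\delta\end{bmatrix},\qquad
b=\begin{bmatrix}1\\0\\0\end{bmatrix}.$$
All patients start in state 2. The instance is progressive and satisfies Assumption 1. Since $r=\delta V(0)\,(0,\kappa,1)$, its early-treatment advantage is $\kappa$. We take limits in the order $\delta\to0$, $I\to\infty$, $\epsilon\to0$.

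*Step 1: an upper bound for calendars.* Fix a calendar and a patient. Let $z_t$ and $y_t$ be the probabilities of states 0 and 1 at the start of Period $t$. Let $z_t^+$ be the probability of state 0 after any treatment in that period.

Treatment moves no one into state 1, so $y_{t+1}\le(1-\delta\sigma)y_t+\delta p$. By induction, $y_t\le p/\sigma$. At a visit,
$$z_t^+-z_t=\delta\kappa y_t+\delta(1-z_t-y_t)\le\delta\kappa.$$
It follows that $z_t^+-z_t\le\delta(1-z_t^++\eta)$, where $\eta=\kappa p/\sigma+\delta\kappa$.

Let $s=1/(1+\kappa)$, and define the nonnegative convex function
$$\Lambda(z)=\frac1{\delta p}\int_0^z\Big(1-\frac{s^2}{v}\Big)^+dv.$$
For $0<v\le1$ we have $(1-v)(1-s^2/v)\le(1-s)^2$. Hence at a visit,
$$\Lambda(z_t^+)-\Lambda(z_t)\le\Lambda'(z_t^+)(z_t^+-z_t)\le\frac{(1-s)^2+\eta}{p}.$$
In every period $z_{t+1}=(1-\delta p)z_t^+$, so
$$\Lambda(z_t^+)-\Lambda(z_{t+1})\ge\Lambda'(z_{t+1})\,\delta p\,z_t^+\ge z_{t+1}-s^2.$$
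Sum these inequalities over periods and patients. There is at most one visit per period, and $z_1=0$. Every calendar therefore satisfies, for every $T$,
$$\frac{J_T}{TI}\le s^2+\frac{(1-s)^2+\eta}{(1-\epsilon)\kappa}.$$
In the stated limit, $\eta\to0$ and the right side tends to $s^2+(1-s)^2/\kappa=1/(1+\kappa)$.

*Step 2: a diagnosis-based policy.* Divide time into blocks of $L=\lceil\delta^{-1/2}\rceil>I$ periods. In the first $I$ periods of a block, see each patient once. Give the rest of the block to the lowest-numbered patient just diagnosed in state 1. If there is none, give it to the lowest-numbered patient just diagnosed in state 2, and otherwise to Patient 1.

The vector of true states at the start of each block is a Markov chain. With $I$ fixed, the probability of a change of state during the first $I$ periods is $O(\delta)$. The probability of two or more changes in a block is $O((\delta L)^2)$. Both are $o(\delta L)$, so the block transition matrix is $\mathrm{Id}+\delta L(\Gamma+o(1))$. Here $\Gamma$ generates the following continuous-time chain:

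- Each patient moves from state 0 to 1 at rate $p$, and from state 1 to 2 at rate $\sigma$.
- If any patient is in state 1, the lowest-numbered such patient returns to state 0 at rate $\kappa$.
- Otherwise the lowest-numbered patient in state 2, if any, returns to state 0 at rate $1$.

This chain is finite and irreducible, and so is the block chain for small $\delta$. The stationary distribution $\nu_\delta$ of the block chain satisfies $\nu_\delta(\Gamma+o(1))=0$. It therefore converges to the stationary distribution of $\Gamma$. The probability of any change within a block tends to zero, so the policy's gain converges to the stationary mean number of patients in state 0 under $\Gamma$.

*Step 3: almost all patients are healthy under $\Gamma$.* Let $n_1$ and $n_2$ count the patients in states 1 and 2. The count $n_1$ is dominated by an $M/M/1$ queue with arrival rate $(1-\epsilon)\kappa$ and service rate $\kappa$. Hence $\mathbb E\,n_1\le1/\epsilon$ in stationarity.

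Let $W=n_1/\kappa+n_2\le I$. It rises by $1/\kappa$ at rate at most $(1-\epsilon)\kappa$, and by $1-1/\kappa$ at rate $\sigma n_1$. When $W>0$, it falls either by $1/\kappa$ at rate $\kappa$ or by $1$ at rate $1$. Therefore
$$\Gamma W^2\le2W(-\epsilon+\sigma n_1)+2+\sigma n_1\le-2\epsilon W+3\sigma In_1+2 .$$
The stationary mean of $\Gamma W^2$ is zero, so
$$\mathbb E(n_1+n_2)\le\kappa\,\mathbb E\,W\le\frac{\kappa\,(2+3\sqrt I/\epsilon)}{2\epsilon}=o(I).$$
The gain per patient of the diagnosis-based policy thus tends to $1$, while the upper bound for calendars tends to $1/(1+\kappa)$. ∎
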